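# Sharp Convergence of Agnostic Federated Averaging under Correlated Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), the server seldom knows how clients become available, and a client that is available now tends to remain so. Rahimi and Kalogerias proved that *agnostic Federated Averaging (FedAvg)* minimizes an availability-weighted objective at rate $\mathcal O(1/\sqrt T)$ for convex nonsmooth losses, provided that the $T$ participating cohorts are independent. When participation has a memory of $\tau$ rounds, the classical rate for nonsmooth losses is $\sqrt{\tau/T}$. We remove the independence assumption and show that the worst-case error of agnostic FedAvg, with $H$ local steps and the best constant step size, is
$$
\Theta\big(\sqrt{\kappa/T}\big),\qquad \kappa=1+\frac{\tau}{m}+\frac{\tau}{\sqrt{HT}}+\frac{\tau^{3/2}}{\sqrt{mT}},
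$$
where $m\ge1$ is an effective cohort size. No smoothness or similarity between clients is needed. For $T\ge\tau^2$, memory is divided by the cohort size, and it costs nothing as long as $\tau\le m$. The same argument closes the gap between the known upper and lower bounds for the averaged iterate of nonsmooth random reshuffling.

## 1. Introduction

Federated learning trains a shared model on data that stay with the clients [1]. In each round, the clients that can be reached improve the current model locally, and a server averages what it receives. Reachability depends on batteries, connectivity and user habits, whose statistics the server does not know.

Rahimi and Kalogerias [2] model this by drawing each *cohort* $S^t\subseteq[N]$ from an arbitrary unknown law $q$. They identify the objective that plain averaging minimizes, and they prove a rate of $\mathcal O(1/\sqrt T)$ for convex, possibly nonsmooth losses. (See also [4] for availability-weighted objectives in the smooth case.) Their theorem and its journal version [3] take the cohorts to be independent across rounds. A device that is charging, however, stays available for many consecutive rounds. This leads to the questions studied here:

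> ***How fast does agnostic FedAvg converge when participation has memory? Can large cohorts or local steps compensate for it?***

To fix the setting, client $i\in[N]$ has a loss $f_i$ and a mini-batch subgradient $g_i(\theta;\xi)$, and $\Pi_{\mathcal C}$ denotes projection onto the feasible set $\mathcal C$. We study the algorithm of [2], indexed by rounds, with $H\ge1$ counting the local steps.

> **Algorithm 1 (Agnostic FedAvg).** Fix $\theta_0\in\mathcal C$ and $\eta>0$. For $t=0,\dots,T-1$:
>
> 1. *Local update.* Each client sets $\theta^i_{t,0}=\theta_t$ and, for $0\le h<H$, computes $\theta^i_{t,h+1}=\Pi_{\mathcal C}\big(\theta^i_{t,h}-\eta\, g_i(\theta^i_{t,h};\xi^i_{t,h})\big)$.
> 2. *Global communication.* The server sets $\theta_{t+1}=\frac1{|S^t|}\sum_{i\in S^t}\theta^i_{t,H}$, or $\theta_{t+1}=\theta_t$ if $S^t=\emptyset$.
>
> Return $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

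Correlated participation has been analyzed for *smooth* losses [5]–[8]. Under smoothness, it is also known that the mixing time can be attached to the gradient variance [9], and that adding clients helps with Markovian data [10]. For *nonsmooth* losses, the benchmark is the ergodic mirror descent of Duchi, Agarwal, Johansson and Jordan [11]; see [12], [13] for recent work in that line. Reading each cohort as one sample gives the rate $\sqrt{\tau/T}$, whatever the size of the cohort. This rate is optimal if nothing beyond $\tau$ is assumed [11].

A similar loss appears under random reshuffling, with $K$ epochs over $n$ nonsmooth losses. Koren, Livni, Mansour and Sherman [14] prove an upper bound of order $n^{-1/4}K^{-1/2}$ for the averaged iterate, and Liu and Zhou [15] extend it to the last iterate. The lower bound in [14] for the averaged iterate is only $(nK)^{-1/2}+n^{-1/4}K^{-3/4}$. The recent result that reshuffling is never slower than independent sampling [16] requires smoothness.

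***The obstacle in both cases is overfitting.*** Without smoothness, each iterate can overfit the clients it has recently seen. We therefore analyze the *forecast* of each iterate, meaning its conditional expectation $\tau$ rounds earlier. Convexity shows that the forecasts are nearly optimal, and the forecast errors largely cancel in the average.

Our contributions, which to our knowledge are new, are the following.

- We extend the theorem of [2] to dependent cohorts with arbitrary $q$, at rate $\mathcal O(\sqrt{\kappa/T})$ (Theorem 1). This is never worse in order than $\sqrt{\tau/T}$, and it can be polynomially better. For $\tau=m=\sqrt T$, it improves $T^{-1/4}$ to $T^{-1/2}$.
- We prove a matching lower bound for all $T,H,\tau,m$ and every constant step size. For $m\le\tau\le\sqrt T$, no other agnostic method has a better rate (Theorem 2).
- We show that, for independent Markovian clients, $m$ is proportional to the mean number of participants (Corollary 1). For reshuffling, we attain the lower bound of [14] (Theorem 3).

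## 2. The Problem Setup with Memory

Let every $S^t$ have law $q$, with arbitrary dependence across rounds. The server gives client $i$ the weight $w_{t,i}=\mathbb I[i\in S^t]/|S^t|$, where $0/0=0$. As in [2], the problem is
$$
\boxed{\ \min_{\theta\in\mathcal C}\ f(\theta):=\sum_{i=1}^Np_if_i(\theta),\qquad p_i:=\mathbb E[w_{t,i}]=\sum_{\mathcal A\ni i}\frac{q(\mathcal A)}{|\mathcal A|}.\ }
$$

The mini-batches are mutually independent and independent of the cohorts. Let $\mathcal F_t$ be generated by the cohorts and mini-batches of rounds $0,\dots,t-1$, and let it be trivial for $t\le0$. Thus $\theta_t$ is $\mathcal F_t$-measurable. We write
$$
p_{t|s}:=\mathbb E[w_t\mid\mathcal F_s],\qquad \|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}.
$$
Two properties of the participation process govern the rate.

**Assumption 1 (Memory).** For an integer $1\le\tau\le T$ and some $\delta\ge0$, we have $\mathbb E\|p_{t|t-\tau}-p\|_1\le\delta$ for all $t<T$.

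**Assumption 2 (Effective Cohort Size).** There is $m\ge1$ such that, for all $s\le t<T$, some $\mathcal F_s$-measurable $\lambda\ge0$ with $\mathbb E\lambda\le1/m$ satisfies
$$
\operatorname{Cov}(w_t\mid\mathcal F_s)\preceq\lambda\operatorname{diag}(p_{t|s}).
$$

These assumptions quantify a process and exclude none. The first always holds with $\tau=T$ and $\delta=0$, and independent cohorts have $\tau=1$ and $\delta=0$. The second, a conditional analogue of spectral independence [17], always holds with $m=1$, because $\langle v,w_t\rangle^2\le\sum_iw_{t,i}v_i^2$. We use it only through the following consequence.

**Lemma 1 (Cohort Averaging).** *Let $s\le t$, and let $u_1,\dots,u_N$ be $\mathcal F_s$-measurable vectors of norm at most $U$. Then*
$$
\Big\|\sum_i(w_{t,i}-p_{t|s,i})u_i\Big\|_{L^2}\le \frac U{\sqrt m}.
$$

*Proof.* Apply Assumption 2 to each coordinate and sum. The conditional second moment is at most $\lambda\sum_ip_{t|s,i}\|u_i\|^2\le\lambda U^2$. Now take expectations. ∎

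## 3. Convergence Analysis under Correlated Participation

We need no more of the losses than [2] does.

**Assumption 3 (Convexity).** The set $\mathcal C$ is convex and compact, with diameter at most $D$. Every $f_i$ is convex.

**Assumption 4 (Bounded Second Moment).** Each $g_i$ is measurable. For $\theta\in\mathcal C$, we have $g_i(\theta):=\mathbb E_\xi\, g_i(\theta;\xi)\in\partial f_i(\theta)$ and $\mathbb E_\xi\|g_i(\theta;\xi)\|^2\le G^2$.

In particular, $\|g_i(\theta)\|\le G$, and $f_i$ is $G$-Lipschitz on $\mathcal C$. Let $\theta^*$ minimize $f$ on $\mathcal C$, and set
$$
\gamma:=\eta H,\qquad R_t:=\mathbb E\sum_iw_{t,i}\big(f_i(\theta_t)-f_i(\theta^*)\big).
$$
The server update can be written as $\theta_{t+1}=\theta_t+\sum_iw_{t,i}(\theta^i_{t,H}-\theta_t)$. It is a convex combination of $\theta_t$ and the local models.

### 3.1 Preliminary Lemmata

We begin with the standard descent estimate, which controls the loss on the clients that are present.

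**Lemma 2 (Progress on the Cohorts).** *It holds that*
$$
\frac1T\sum_{t<T}R_t\le\frac{D^2}{2\gamma T}+\frac{\gamma G^2}2.
$$

*Proof.* Let $\mathbb E'$ denote expectation given $\mathcal F_t$ and $S^t$. The mini-batches of round $t$ are independent of both. Since projection is nonexpansive,
$$
\mathbb E'\|\theta^i_{t,h+1}-\theta^*\|^2\le\mathbb E'\|\theta^i_{t,h}-\theta^*\|^2-2\eta\,\mathbb E'\big[f_i(\theta^i_{t,h})-f_i(\theta^*)\big]+\eta^2G^2 .
$$
Also $\mathbb E'\|\theta^i_{t,h}-\theta_t\|\le h\eta G$, so $\mathbb E'f_i(\theta^i_{t,h})\ge f_i(\theta_t)-h\eta G^2$. Sum over $h$, using $\sum_{h<H}(2h+1)=H^2$. Jensen's inequality for the server update then gives
$$
\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\gamma R_t+\gamma^2G^2 .
$$
Summing over $t$ proves the claim. ∎

Next we bound the distance from an iterate to its forecast. The use of monotone subgradients comes from the stability analysis of Bassily et al. [18]. The comparison with a mean trajectory appears, for gradient descent, in Amir, Livni and Srebro [19].

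**Lemma 3 (Forecast Error).** *For $0\le s\le t$,*
$$
\big\|\theta_t-\mathbb E[\theta_t\mid\mathcal F_s]\big\|_{L^2}\le\gamma G\Big(2\sqrt{\frac{t-s}H}+\frac{t-s}{\sqrt m}\Big).
$$

*Proof.* Define a reference trajectory in $\mathcal C$ by $y_s=\theta_s$ and
$$
y_{u+1}=y_u+\sum_ip_{u|s,i}\,(y^i_{u,H}-y_u),
$$
where $y^i_{u,0}=y_u$ and $y^i_{u,h+1}=\Pi_{\mathcal C}(y^i_{u,h}-\eta g_i(y^i_{u,h}))$. All of these points are $\mathcal F_s$-measurable. Conditional expectation is the best $\mathcal F_s$-measurable approximation in $L^2$. It therefore suffices to bound $r_u:=\|e_u\|_{L^2}$, where $e_u:=\theta_u-y_u$.

We have $e_{u+1}=A_u+\zeta_u$, with
$$
\begin{aligned}
A_u&=\Big(1-\sum_iw_{u,i}\Big)e_u+\sum_iw_{u,i}(\theta^i_{u,H}-y^i_{u,H}),\\
\zeta_u&=\sum_i(w_{u,i}-p_{u|s,i})(y^i_{u,H}-y_u).
\end{aligned}\tag{1}
$$
Condition on $\mathcal F_u$ and $S^u$. Convexity gives $\langle g_i(\theta)-g_i(y),\theta-y\rangle\ge0$, and Assumption 4 gives $\mathbb E_\xi\|g_i(\theta;\xi)-g_i(y)\|^2\le4G^2$. Hence each local step increases the conditional mean of $\|\theta^i_{u,h}-y^i_{u,h}\|^2$ by at most $4\eta^2G^2$. Jensen's inequality for $A_u$, and Lemma 1 with $U=\gamma G$ for $\zeta_u$, yield
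$$
\|A_u\|_{L^2}^2\le r_u^2+\frac{4\gamma^2G^2}H,\qquad\|\zeta_u\|_{L^2}\le\frac{\gamma G}{\sqrt m}.\tag{2}
$$
Thus $r_{u+1}\le(r_u^2+4\gamma^2G^2/H)^{1/2}+\gamma G/\sqrt m$. The claim follows by induction from $r_s=0$, using
$$
\sqrt{(x+c\sqrt k)^2+c^2}\le x+c\sqrt{k+1}\qquad(x,c,k\ge0).\tag{3}
$$
∎

### 3.2 Client Availability and the Forecast Model

A Lipschitz comparison between an iterate and its forecast would cost $G$ times the forecast error. The next lemma, which is the key step, reduces this cost by a factor of $\sqrt m$.

**Lemma 4 (Cohort-to-Forecast Inequality).** *Let $0\le s\le t$ and $z=\mathbb E[\theta_t\mid\mathcal F_s]$, and set $V=\sum_i(p_{t|t,i}-p_{t|s,i})\,g_i(z)$. Then $\|V\|_{L^2}\le G/\sqrt m$, and*
$$
\mathbb E[f(z)-f(\theta^*)]\le R_t+\|V\|_{L^2}\,\|\theta_t-z\|_{L^2}+GD\,\mathbb E\|p_{t|s}-p\|_1 .
$$

*Proof.* The vector $V$ is the conditional expectation of $\sum_i(w_{t,i}-p_{t|s,i})g_i(z)$ given $\mathcal F_t$. Lemma 1 therefore bounds its norm.

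Use $f_i(\theta_t)\ge f_i(z)+\langle g_i(z),\theta_t-z\rangle$ in the definition of $R_t$. Conditioning the first resulting term on $\mathcal F_s$ and the second on $\mathcal F_t$, we obtain
$$
R_t\ge\mathbb E\sum_ip_{t|s,i}\big(f_i(z)-f_i(\theta^*)\big)+\mathbb E\Big\langle\sum_ip_{t|t,i}\,g_i(z),\ \theta_t-z\Big\rangle .
$$
The error $\theta_t-z$ is orthogonal in $L^2$ to the $\mathcal F_s$-measurable vector $\sum_ip_{t|s,i}g_i(z)$. The last term thus equals $\mathbb E\langle V,\theta_t-z\rangle$, to which we apply Cauchy–Schwarz. In the first term, replacing $p_{t|s}$ by $p$ costs at most $GD\,\mathbb E\|p_{t|s}-p\|_1$. ∎

### 3.3 Averaging and Putting It Together

For $0\le t<T$, let $z_t=\mathbb E[\theta_t\mid\mathcal F_{t-\tau}]$ and $d_t=\theta_t-z_t$. Lemma 3 with $s=\max\{t-\tau,0\}$ gives
$$
\|d_t\|_{L^2}\le r:=\gamma G\big(2\sqrt{\tau/H}+\tau/\sqrt m\big).
$$
The output decomposes as
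$$
\bar\theta=\frac1T\sum_{t<T}z_t+\frac1T\sum_{t<T}d_t+\frac{\theta_T-\theta_0}T .
$$
Since $f$ is convex and $G$-Lipschitz, and $\mathbb E\|\theta_T-\theta_0\|\le T\gamma G$, it follows that
$$
\mathbb Ef(\bar\theta)\le\frac1T\sum_{t<T}\mathbb Ef(z_t)+\frac GT\Big\|\sum_{t<T}d_t\Big\|_{L^2}+\gamma G^2.\tag{4}
$$
If $u\le t-\tau$, then $d_u$ is $\mathcal F_{t-\tau}$-measurable, so $\mathbb E\langle d_u,d_t\rangle=0$. Consequently $\|\sum_td_t\|^2_{L^2}\le2\tau Tr^2$. Inserting this and Lemmas 2 and 4 into (4) gives
$$
\mathbb E[f(\bar\theta)-f(\theta^*)]\le\frac{D^2}{2\gamma T}+\gamma G^2\Big[\frac32+\Big(2\sqrt{\frac\tau H}+\frac\tau{\sqrt m}\Big)\Big(\frac1{\sqrt m}+\sqrt{\frac{2\tau}T}\Big)\Big]+GD\delta .
$$
Expanding the product and using $2\sqrt{\tau/(Hm)}\le1+\tau/m$ proves the main result.

**Theorem 1 (Convergence under Correlated Participation).** *Let Assumptions 1–4 hold, and define*
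$$
\kappa:=1+\frac\tau m+\frac\tau{\sqrt{HT}}+\frac{\tau^{3/2}}{\sqrt{mT}} .
$$
*For every $\eta>0$, Algorithm 1 satisfies*
$$
\mathbb E[f(\bar\theta)-f(\theta^*)]\le\frac{D^2}{2\eta HT}+3\kappa\,\eta HG^2+GD\delta .
$$
*In particular, for $\eta=D/(GH\sqrt{6\kappa T})$,*
$$
\boxed{\ \mathbb E[f(\bar\theta)-f(\theta^*)]\le GD\Big(\sqrt{\frac{6\kappa}T}+\delta\Big).\ }
$$

Taking $\tau=m=1$ and $\delta=0$ recovers the theorem of [2]. In general, one chooses $\tau$ so that $\delta\le1/\sqrt T$, as in [11]. Since $\kappa\le4\tau$, the rate is then never worse than $\sqrt{\tau/T}$.

For $T\ge\tau^2$, we have $\kappa\le3(1+\tau/m)$. Hence the rate for independent cohorts survives any memory $\tau\le\min\{m,\sqrt T\}$. In that range it is attained by $\eta=D/(GH\sqrt T)$, which uses no information about participation.

## 4. Matching Lower Bounds

We now show that all four terms of $\kappa$ are necessary. Call an instance *admissible* if it satisfies Assumptions 1–4 with the given $G,D,\tau,m$ and with $\delta=0$. The dimension and the number of clients are unrestricted.

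**Theorem 2 (Sharpness).** *Let $T\ge\tau\ge1$ and $m,H\ge1$ be integers.*

*(a) Consider any procedure that observes the cohorts and knows all the losses, but does not know $q$. On some admissible instance, its expected error is at least $\frac1{16}GD\sqrt{\tau/(mT)}$.*

*(b) For every $\eta>0$, there is an admissible instance with noiseless subgradients on which Algorithm 1 satisfies*
$$
\boxed{\ \mathbb E[f(\bar\theta)-f(\theta^*)]\ge\frac{GD}{2304}\sqrt{\frac\kappa T}.\ }
$$

By rescaling, we take $G=D=1$, and we always start at $\theta_0=0$. As in [11], we create memory by repetition. The cohort is constant on each of $J=\lceil T/\tau\rceil\le2T/\tau$ consecutive blocks of $\tau$ rounds (the last may be shorter), and the blocks are i.i.d. Assumption 1 then holds with $\delta=0$. Each $w_t$ is either $\mathcal F_s$-measurable or independent of $\mathcal F_s$, so Assumption 2 follows from
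$$
\operatorname{Var}\langle v,w_t\rangle\le\frac1m\sum_ip_iv_i^2\qquad\text{for all }v\in\mathbb R^N.\tag{5}
$$

### 4.1 A Bound for Every Agnostic Procedure

*Proof of (a).* Let $\mathcal C=[-\frac12,\frac12]$. Take $m$ pairs of clients, with losses $\theta$ and $-\theta$ in each pair. In each block, every pair independently contributes one member. It contributes the first with probability $(1+\sigma\epsilon)/2$, where $\sigma\in\{\pm1\}$ is unknown and $\epsilon=1/\sqrt{8mJ}$. Independence of the pairs gives (5), and $f(\theta)=\sigma\epsilon\theta$.

The procedure sees $mJ$ independent coin flips. The Kullback–Leibler divergence between their two possible laws is
$$
mJ\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4mJ\epsilon^2=\frac12 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. An output $\hat\theta\in\mathcal C$ has error $\epsilon(\frac12+\sigma\hat\theta)$. Averaged over $\sigma$, the expected error is
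$$
\frac\epsilon2\big(1+\mathbb E_+\hat\theta-\mathbb E_-\hat\theta\big)\ge\frac\epsilon4\ge\frac1{16}\sqrt{\frac\tau{mT}} .
$$
∎

### 4.2 A Bound for Every Step Size

*Proof of (b).* The largest term of $\kappa$ is at least $\kappa/4$. If it is $\tau/m$, part (a) applies. For the remaining cases, set $\beta=1/(4\sqrt{\kappa T})$.

**Case 1: $\gamma\le\beta$.** Take one client, always present, with loss $-\alpha\theta$ on $[0,1]$, where $\alpha=\frac12\sqrt{\kappa/T}\le1$. All iterates are at most $T\gamma\alpha\le1/8$. The error is therefore at least $\alpha/2$.

**Case 2: $\gamma>\beta$ and the largest term is $1$.** Here $\kappa\le4$, and this case includes $\tau=1$. Take three clients, always present, with losses $\theta,\theta,-\theta$ on $[0,1]$. Then $f(\theta)=\theta/3$. The third client ends every round at or above $\min\{1,\gamma\}\ge\beta$. Hence $\bar\theta\ge\beta/3$, and the error is at least $\beta/9\ge\frac1{144}\sqrt{\kappa/T}$.

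**Case 3: $\gamma>\beta$, $\tau\ge2$, and the largest term is the third or the fourth.** We let each cohort push the model in directions that only absent clients penalize. The norm penalty, and the use of a maximum to write on fresh coordinates, are adapted from [14], [18], [20].

*Participation.* The clients are the $m$-element subsets $i$ of a set of labels $[L]$. Each block draws a uniform label $a$, and its cohort is $\{i:a\in i\}$. Thus $p$ is uniform.

To check (5), let $I$ be a uniform member of the cohort. Then $I$ is a uniform $m$-subset, and $a$ is uniform in $I$. With $\phi(a)=\mathbb E[v_I\mid a]-\mathbb Ev_I$, we have
$$
\operatorname{Var}\langle v,w_t\rangle=\mathbb E\phi(a)^2=\mathbb E\Big[v_I\cdot\frac1m\sum_{c\in I}\phi(c)\Big]\le\sqrt{\mathbb Ev_I^2}\,\sqrt{\mathbb E\phi(a)^2/m}.
$$
The last step uses Cauchy–Schwarz and the variance bound for sampling without replacement. This proves (5).

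Any label other than $a$ is held by a fraction $\rho=(m-1)/(L-1)$ of the cohort. Choose $L$ so large that the $J$ drawn labels are distinct with probability at least $1/2$, and that
$$
T\rho<1/H,\qquad T\rho\sqrt L\le1,\qquad m/L+\sqrt{m/L}\le1/2 .
$$

*Losses.* The parameter is a matrix with entries $\theta[c,k]$, where $c\in[L]$ and $0\le k\le(\tau-1)H$, under the Frobenius norm. Let $\mathcal C=\{\theta\ge0:\|\theta\|\le\frac12\}$. Put $b=\beta/3$ and $\alpha=b/\gamma<1/3$. Write $\theta[i^c]$ for the submatrix of rows outside $i$, and define
$$
f_i(\theta)=\frac13\|\theta[i^c]\|-\frac\alpha{\sqrt m}\sum_{c\in i}\theta[c,0]+\alpha\max_{c\in i,\ k\ge1}\big(-\theta[c,k]\big)_+ .
$$
Each $f_i$ is convex and $1$-Lipschitz, and $f(0)=0$. For $\theta\ne0$, the inequality $\|\theta[i^c]\|\ge\|\theta[i^c]\|^2/\|\theta\|$ gives
$$
f(\theta)\ge\frac13\Big(1-\frac mL-\sqrt{\frac mL}\Big)\|\theta\|\ge\frac{\|\theta\|}6.\tag{6}
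$$

Call an entry $(c,k)$ *open* for client $i$ if $c\in i$, $k\ge1$, $\theta[c,k]=0$ and $\theta[c,0]\ge b/\sqrt m$. For the last term of $f_i$, select the subgradient $-\alpha\mathbf e_{c,k}$ at the lexicographically first open entry, or $0$ if none is open. For the first term, select $0$ when $\theta[i^c]=0$. This defines a valid subgradient on $\mathcal C$ that depends only on $i$ and $\theta$.

*Dynamics.* Assume that the drawn labels are distinct. For now, project onto the nonnegative orthant only. A local step of client $i$ then has three effects:

- it multiplies the rows outside $i$ by a factor in $[0,1]$;
- it adds $b/(H\sqrt m)$ to $\theta[c,0]$ for each $c\in i$;
- it sets the first open entry, if there is one, to $b/H$.

The following facts hold by induction over rounds.

1. *A row whose label has not been drawn has no open entry.* At the server, $\theta_t[c,0]\le T\rho b/\sqrt m<b/(H\sqrt m)$. Subgradients are evaluated after at most $H-1$ local steps, when this entry is still below $b/\sqrt m$. The other entries of the row therefore stay zero. The same holds for the current row during the first round of its block.

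2. *The current row $a$ is filled during its block.* No participant shrinks it, and $\theta[a,0]$ gains $b/\sqrt m$ per round. By facts 1 and 3, no other row has an open entry. So, in each of the rounds $2,\dots,\tau$ of the block, all participants set the same $H$ new entries of row $a$ to $b/H$. After $\tau$ rounds the whole row is positive.

3. *A row from an earlier block has no open entry.* If $m=1$, no participant holds its label. If $m\ge2$, some participant holds it and does not shrink it. The row therefore stays entrywise positive at the server, and hence also at every participant that holds it.

We now check the norm constraint. At the server, $\theta_t[c,0]\le\frac b{\sqrt m}(\tau\,\mathbb I[c\text{ is drawn}]+T\rho)$, so column $0$ has norm at most $b(\tau\sqrt{J/m}+1)$. Local steps add at most $b$ to this norm. The other columns of any iterate contain at most $TH$ nonzero entries, each at most $b/H$. Every local or global iterate thus has norm at most
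$$
b\big(\sqrt{2\tau T/m}+2+\sqrt T\big)\le5b\sqrt{\kappa T}<\tfrac12 .
$$
All the orthant projections lie in $\mathcal C$, so the dynamics above are those of Algorithm 1.

*The output.* Consider a complete block with label $a$, and the $\tau$ server models that it produces. The $\ell$-th of them has $\theta[a,0]\ge\ell b/\sqrt m$. The $H$ entries written in round $\ell\ge2$ equal $b/H$ in $\tau-\ell+1$ of them. All iterates are nonnegative, and $\tau\ge2$, so
$$
\|\bar\theta[a,\cdot]\|^2\ge\frac{b^2}{T^2}\Big(\frac{\tau^4}{4m}+\frac1H\sum_{j=1}^{\tau-1}j^2\Big)\ge\frac{b^2}{8T^2}\Big(\frac{\tau^4}m+\frac{\tau^3}H\Big).
$$
There are at least $T/(2\tau)$ complete blocks, and their rows are distinct. Hence
$$
\|\bar\theta\|^2\ge\frac{b^2}{16}\Big(\frac{\tau^3}{mT}+\frac{\tau^2}{HT}\Big)\ge\Big(\frac{b\kappa}{16}\Big)^2 .
$$
This holds with probability at least $1/2$. By (6), the expected error is at least $b\kappa/192=\frac1{2304}\sqrt{\kappa/T}$. ∎

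Two consequences follow from Theorems 1 and 2. First, when $m\le\tau\le\sqrt T$, we have $\kappa\le6\tau/m$. Plain averaging is then minimax optimal, up to a constant, among all agnostic procedures.

Second, local steps provably help, although the clients' losses need not be similar. For $m\ge\tau^2$ and $\tau>\sqrt T$, the worst-case error with $H=1$ is of order $\sqrt\tau\,T^{-3/4}$, even with noiseless subgradients. With $H\ge\tau^2/T$, it is of order $T^{-1/2}$.

## 5. Two Participation Models

### 5.1 Independent Markovian Clients

In the following model, also considered in [6], the cohort size is random and the availability probabilities may be arbitrarily skewed.

**Corollary 1 (Speedup in the Number of Participants).** *Let Assumptions 3 and 4 hold. Suppose that each client's availability is a function of its own stationary finite Markov chain, and that these chains are independent with mixing times at most $t_{\rm mix}$. Let $\mu=\mathbb E|S^t|>0$. Then Theorem 1 applies with*
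$$
m=\max\{1,\mu/60\},\qquad\tau=\min\big\{T,\ t_{\rm mix}\lceil\log_2(2N\sqrt T)\rceil\big\},\qquad\delta=1/\sqrt T .
$$
*In particular, for $T\ge\tau^2$ and the step size of Theorem 1,*
$$
\mathbb E[f(\bar\theta)-f(\theta^*)]=\mathcal O\Bigg(GD\sqrt{\frac1T+\frac{t_{\rm mix}\log(2NT)}{\mu T}}\Bigg).
$$

*Proof.* Given $\mathcal F_s$, the events $\{j\in S^t\}$ are independent. Denote their conditional probabilities by $x_j$.

*Memory.* The case $\tau=T$ is trivial. Otherwise, take $s=t-\tau$. After $k\,t_{\rm mix}$ steps, a chain is within total variation distance $2^{-k}$ of stationarity [21, Sec. 4.5]. Hence $|x_j-\mathbb P(j\in S^t)|\le1/(2N\sqrt T)$. Coupling the clients one by one gives
$$
\|p_{t|s}-p\|_1\le2\sum_j|x_j-\mathbb P(j\in S^t)|\le1/\sqrt T .
$$

*Cohort size.* Fix any $s\le t$ and work conditionally on $\mathcal F_s$. Write $S=S^t$ and $\nu=\sum_jx_j$. Let $Z(S)=\langle v,w_t\rangle$ be the mean of $v$ over $S$, with $Z(\emptyset)=0$. For $j\in S$, the difference $Z(S)-Z(S\setminus j)$ equals $(v_j-Z(S))/(|S|-1)$ if $|S|\ge2$, and $v_j$ if $|S|=1$. The Efron–Stein inequality therefore gives
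$$
\operatorname{Var}Z\le\mathbb E\sum_{j\in S}\big(Z(S)-Z(S\setminus j)\big)^2\le4\sum_jv_j^2\,\mathbb Ew_{t,j}^2 .
$$
Let $M_j=|S\setminus j|$. For $u\in[0,1]$, we have $\mathbb E(1-u)^{M_j}\le e^{-u(\nu-1)}\le e^2e^{-u(1+\nu)}$. Thus
$$
\mathbb Ew_{t,j}^2\le\mathbb E\frac{2x_j}{(1+M_j)(2+M_j)}=2x_j\int_0^1u\,\mathbb E(1-u)^{M_j}\,du\le\frac{2e^2x_j}{(1+\nu)^2}.
$$
Jensen's inequality gives $\mathbb Ew_{t,j}\ge x_j/(1+\nu)$. Since $8e^2<60$, the covariance bound in Assumption 2 holds with $\lambda=60/(1+\nu)$.

Finally, remove the conditioning. As $\nu=\mathbb E[\,|S^t|\mid\mathcal F_s]$, Jensen's inequality gives
$$
\mathbb E\frac1{1+\nu}\le\mathbb E\frac1{1+|S^t|}=\int_0^1\mathbb E(1-u)^{|S^t|}du\le\int_0^1e^{-u\mu}du\le\frac1\mu .
$$
Hence $\mathbb E\lambda\le60/\mu$, and $m=1$ is always allowed. ∎

### 5.2 Reshuffled Cohorts

Let $N=nB$ and $T=nK$. In each of $K$ epochs, an independent uniform permutation splits the clients into $n$ cohorts of size $B$, which participate in turn. Here $p$ is uniform, and $B=H=1$ is the projected subgradient method with random reshuffling. Lemma 4 involves only the predictable weights $p_{t|t}$, and these fluctuate little even when $B=1$.

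**Theorem 3 (Sharp Rate for Reshuffling).** *Under Assumptions 3 and 4, reshuffled participation gives*
$$
\mathbb E[f(\bar\theta)-f(\theta^*)]\le\frac{D^2}{2\gamma nK}+\gamma G^2\Big(12+5\sqrt{\frac nK}\Big).
$$
*For the minimizing $\gamma$,*
$$
\boxed{\ \mathbb E[f(\bar\theta)-f(\theta^*)]=\mathcal O\Big(\frac{GD}{\sqrt{nK}}+\frac{GD}{n^{1/4}K^{3/4}}\Big).\ }
$$

*Proof.* Let $s$ be the first round of the epoch containing $t$, and let $k=t-s$. Then $p_{t|s}=p$. The vector $p_{t|t}$ is uniform on the $(n-k)B$ clients not yet used in this epoch, and these form a uniform subset independent of $\mathcal F_s$. For $\mathcal F_s$-measurable vectors $u_i$ of norm at most $U$, sampling without replacement gives
$$
\Big\|\sum_i(p_{t|t,i}-p_i)u_i\Big\|_{L^2}\le\frac U{\sqrt{n-k}}.\tag{7}
$$

We refine the recursion of Lemma 3. In decomposition (1), we have $\|A_t-e_t\|_{L^2}\le2\gamma G$, and (2) holds with $m=1$. Since $e_t$ is $\mathcal F_t$-measurable, (7) gives $\mathbb E\langle e_t,\zeta_t\rangle\le r_t\gamma G/\sqrt{n-k}$. Therefore
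$$
\begin{aligned}
r_{t+1}^2&=\|A_t\|_{L^2}^2+2\mathbb E\langle e_t,\zeta_t\rangle+2\mathbb E\langle A_t-e_t,\zeta_t\rangle+\|\zeta_t\|_{L^2}^2\\
&\le\Big(r_t+\frac{\gamma G}{\sqrt{n-k}}\Big)^2+9\gamma^2G^2 .
\end{aligned}
$$
By (3) and $\sum_{k<n}(n-k)^{-1/2}\le2\sqrt n$, we obtain $r_t\le5\gamma G\sqrt n$ throughout the epoch.

Now set $z_t=\mathbb E[\theta_t\mid\mathcal F_s]$ and $d_t=\theta_t-z_t$, so that $\|d_t\|_{L^2}\le5\gamma G\sqrt n$. Lemma 4 and (7) give
$$
\mathbb E[f(z_t)-f(\theta^*)]\le R_t+5\gamma G^2\sqrt{\frac n{n-k}} .
$$
The last term averages to at most $10\gamma G^2$ over an epoch. Errors $d_t$ from different epochs are orthogonal, so $\frac1T\|\sum_td_t\|_{L^2}\le5\gamma G\sqrt{n/K}$. Inequality (4) holds for these forecasts as well, and Lemma 2 completes the proof. ∎

For $4$-Lipschitz convex losses on the unit ball, Koren et al. [14] show that the average over all $K$ epochs, with constant step size $\eta$, has worst-case error
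$$
\Omega\Big(\min\Big\{1,\ \frac1{\eta nK}+\eta+\eta\sqrt{\frac nK}\Big\}\Big).
$$
Theorem 3 with $B=H=1$ matches this term by term. It improves their upper bound by a factor of order $\min\{n,K\}^{1/4}$, and it reaches the rate of independent sampling once $K\ge n$.

## 6. Conclusion

We determined, up to universal constants, the worst-case rate of agnostic FedAvg for convex nonsmooth losses under correlated participation. The availability-weighted objective of [2] remains the one that is minimized. Over long horizons, the cost of memory is governed by the ratio $\tau/m$, and over shorter horizons local steps can reduce it. The same analysis gives the sharp rate of the averaged iterate under random reshuffling.

Our results concern the expected error of the averaged model with a constant step size, and their sharpness is over the whole admissible class. For independent Markovian clients, we have not shown that the logarithm in Corollary 1 or the last term of $\kappa$ is necessary. It also remains open whether a step size computed from the observed cohorts can attain $\sqrt{\kappa/T}$ in every regime without knowledge of $\tau$ and $m$.

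## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] H. Rahimi and D. Kalogerias, "Convergence of agnostic federated averaging," *IEEE CAMSAP*, 2025. arXiv:2507.10325.

[3] H. Rahimi and D. Kalogerias, "FedeRage: Provably convergent agnostic federated learning under general client drift," arXiv:2609.21057, 2026.

[4] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," arXiv:2306.03401, 2023.

[5] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," arXiv:2205.13648, 2022.

[6] A. Rodio et al., "Federated learning under heterogeneous and correlated client availability," arXiv:2301.04632, 2023.

[7] Y. J. Cho et al., "On the convergence of federated averaging with cyclic client participation," arXiv:2302.03109, 2023.

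[8] Z. Sun, Z. Zhang, Z. Xu, G. Joshi, P. Sharma, and E. Wei, "Debiasing federated learning with correlated client participation," arXiv:2410.01209, 2024.

[9] A. Beznosikov et al., "First order methods with Markovian noise: From acceleration to variational inequalities," *NeurIPS*, 2023.

[10] T.-K. Huynh et al., "Streaming federated learning with Markovian data," arXiv:2503.18807, 2025.

[11] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, vol. 22, no. 4, pp. 1549–1578, 2012.

[12] Y. A. Biyikoglu and R. Srikant, "Non-ergodic Markovian mirror descent with unbounded noise," arXiv:2610.34433, 2026.

[13] G. Fort, A. Juditsky, and J. Liang, "Stochastic mirror descent under dependent observations," arXiv:2610.41251, 2026.

[14] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," *NeurIPS*, 2022. arXiv:2202.13361.

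[15] Z. Liu and Z. Zhou, "Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization," *ICML*, 2025. arXiv:2505.23056.

[16] Z. Liu, "Random reshuffling dominates stochastic gradient descent," arXiv:2606.32005, 2026.

[17] N. Anari, K. Liu, and S. Oveis Gharan, "Spectral independence in high-dimensional expanders and applications to the hardcore model," *FOCS*, 2020.

[18] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," *NeurIPS*, 2020.

[19] I. Amir, R. Livni, and N. Srebro, "Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization," *NeurIPS*, 2022.

[20] I. Amir, T. Koren, and R. Livni, "SGD generalizes better than GD (and regularization doesn't help)," *COLT*, 2021.

[21] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
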